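\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\renewcommand{\d}{\mathrm d}

\title[Elementary proofs for PDEs with Barron data]{Elementary proofs for
high-dimensional partial differential equations with Barron data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
E and Wojtowytsch showed that three model equations on $\R^d$ with Barron
data have solutions in Barron space or in the tree-like space with three
hidden layers, and that Barron regularity fails for the Dirichlet problem
on a ball. We prove these results from the definitions of the spaces,
using one Gaussian average, two one-dimensional integrals and Fatou's
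lemma. Some conclusions become stronger. Three of the original estimates
need a larger absolute constant, as we show by examples.
\end{abstract}

\maketitle

\section{Introduction}

Functions in Barron space, and in the tree-like spaces $\W^L$ built on it,
can be approximated by neural networks at a rate which does not depend on
the dimension. For a high-dimensional PDE, this raises a question of
regularity: if the data belong to one of these spaces, does the solution?

The main result of E and Wojtowytsch \cite{EW22} answers the question in
four cases. They are Lemmas 2.1, 2.2, 2.4 and 3.1 of the arXiv version,
and we keep this numbering.
\begin{enumerate}
\item The screened Poisson equation with a Barron right hand side has a
Barron solution.
\item The heat flow of a Barron function is Barron in $(\sqrt t,x)$. With
a Barron source term, the solution is Barron at each fixed time.
\item The solution of $u_t-\Delta u+|\nabla u|^2=0$ with bounded Barron
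initial values lies in $\W^3$ as a function of $(\sqrt t,x)$.
\item For $d\geq3$, the harmonic function in the unit ball with boundary
values $\max\{x_1,0\}$ is not Barron.
\end{enumerate}
The norm bounds in (1)--(3) are independent of the dimension.

This note proves all four statements without using any theorem about
Barron or tree-like spaces. We obtain the optimal ReLU constant in (1), a
smaller space-time constant and slower growth in time in (2), and
statement (4) for every $d\geq2$ and every depth.

The two fixed-time bounds in (2) and the bound in (3) are false with the
constants printed in \cite{EW22}. We prove them with a factor $2/\sqrt\pi$
on one term in (2) and an overall factor of at most $4$ in (3). The first
factor is optimal. We do not claim this for the second, but it cannot be
replaced by $1$.

The rest of the introduction compares the proofs with earlier ones and
defines the spaces. Section \ref{sec whole} treats the equations on the
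whole space and Section \ref{sec ball} the ball. The examples concerning
constants are in the appendix, on which none of the four proofs depends.

\subsection{Previous work}

Our starting point is the Gaussian change of variables which
\cite[Appendix A]{EW22} applies to the heat equation, and our proof of (2)
is essentially the one given there. The other three arguments are
simplified as follows.
\begin{itemize}
\item In \cite{EW22}, (1) is obtained from the three-dimensional Green's
function and carried to other dimensions by a rotation and a convex hull
argument. Chen, Lu and Lu \cite[Lemma 3.4]{CLL21} adapt this approach for
bounded activations. Here (1) is the Laplace transform of the heat
estimate, in all dimensions at once.
\item The original proof of (3) combines the Cole--Hopf formula with the
composition theorem for tree-like spaces \cite{EW20a} and the description
of one-dimensional Barron space \cite{EW20b}. We keep the Cole--Hopf
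formula and write the network down. One explicit measure represents both
the exponential and the logarithm. The two identities involved are
instances of Taylor's formula, the usual source of ReLU representations in
one variable.
\item The original proof of (4) rests on the structure theorem for the
singular set of a Barron function \cite{EW20b}. We only check that the
solution is not Lipschitz. This obstruction is classical for Lipschitz
data. Wojtowytsch \cite{Woj26} used it for Barron data on half-spaces and
rectangles, by way of an explicit solution with a logarithmic term (see
also \cite{VW24}). On the ball, Fatou's lemma makes an explicit solution
unnecessary.
\end{itemize}
The Cole--Hopf formula is also used to construct networks in \cite{DLM20}.
Recent results on heat and Hamilton--Jacobi--Bellman equations such as
\cite{CLT26,FL25} concern the spectral Barron spaces, which are different
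from the spaces considered here.

\subsection{Barron and tree-like function spaces}\label{sec spaces}

Let $\sigma(z)=\max\{z,0\}$. Our domains are Euclidean spaces, half-spaces
and balls. The space $\W^0$ consists of the affine functions, with
$\|w\cdot x+b\|_{\W^0}=|w|+|b|$, where $|w|$ is the Euclidean norm. For
$L\geq1$, the space $\W^L$ consists of the functions for which
\begin{equation}\label{def}
\|f\|_{\W^L}=\inf\left\{\int\|g_\theta\|_{\W^{L-1}}\,|\mu|(\d\theta)\ :\
f=\int\sigma(g_\theta)\,\mu(\d\theta)\right\}
\end{equation}
is finite. Here $\mu$ is a finite signed measure on any parameter space,
$g_\theta(x)$ is jointly measurable, and the first integral is an upper
integral. We call it the \emph{cost} of the representation. Normalizing
$g_\theta$ gives the formulation by measures on the unit ball of
$\W^{L-1}$ used in \cite{EW20a}.

Barron space is $\B=\W^1$. Its representations and their costs have the
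form
\begin{equation}\label{rep}
f(x)=\int\sigma(w\cdot x+b)\,\d\mu,\qquad
A=\int\big(|w|+|b|\big)\,\d|\mu|,
\end{equation}
the outer weight of \cite{EW22} being absorbed into $\mu$. For the linear
equations we also allow any bounded Borel activation $\sigma$, for example
a continuous one with finite limits at $\pm\infty$. As in \cite{EW22}, the
term $|b|$ in the cost is then replaced by $1$.

For ReLU activation, induction on $L$ in \eqref{def} gives two facts. A
constant $c=\pm\sigma(|c|)$ has norm at most $|c|$ in every $\W^L$. Since
$\sigma$ is $1$-Lipschitz, every $f\in\W^L$ is Lipschitz with constant at
most $\|f\|_{\W^L}$.

Each upper bound below is proved for an arbitrary representation of the
data, and the infimum is taken without further mention. Finite cost
implies absolute convergence, which justifies all uses of Fubini's
theorem.

\section{Model equations on the whole space}\label{sec whole}

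Let $Z$ be a centered Gaussian vector in $\R^d$ with covariance $2I$, so
that the heat semigroup is $P_tf(x)=\E f(x+\sqrt t\,Z)$. Write
$\tau=\sqrt t$. If $f$ is given by \eqref{rep}, then
\begin{equation}\label{shift}
f(x+\tau Z)=\int\sigma\big(w\cdot x+(w\cdot Z)\,\tau+b\big)\,\d\mu .
\end{equation}
The scalar $w\cdot Z$ is Gaussian with variance $2|w|^2$, whatever the
dimension. Hence
\begin{equation}\label{moments}
\E|w\cdot Z|=\frac2{\sqrt\pi}\,|w|,\qquad
\E\big|(w\cdot Z,w)\big|\leq\big(2|w|^2+|w|^2\big)^{1/2}=\sqrt3\,|w|.
\end{equation}
For fixed $t$, the term $(w\cdot Z)\tau$ is part of the bias. The
expectation of \eqref{shift} is therefore a representation of $P_tf$ with
cost at most
\begin{equation}\label{cost}
\big(1+\kappa\sqrt t\,\big)A,\qquad\text{where}\quad
\kappa=\begin{cases}2/\sqrt\pi&\text{for ReLU activation,}\\
0&\text{for bounded activation.}\end{cases}
\end{equation}

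\subsection{The screened Poisson equation}

For $\lambda>0$, consider
\begin{equation}\label{screened}
(-\Delta+\lambda^2)u=f\qquad\text{on }\R^d
\end{equation}
in the class of tempered distributions. Some growth condition is needed,
since $e^{\lambda x_1}$ solves the homogeneous equation.

\begin{lemma}\label{lem screened}
Let $d\geq1$ and $f\in\B$. Then \eqref{screened} has a unique tempered
solution $u$. It satisfies $\|u\|_\B\leq\lambda^{-2}\|f\|_\B$ for bounded
activation and $\|u\|_\B\leq(\lambda^{-2}+\lambda^{-3})\|f\|_\B$ for ReLU
activation.
\end{lemma}

\begin{proof}
On tempered distributions, $-\Delta+\lambda^2$ is inverted by the Fourier
multiplier
$(\lambda^2+|\xi|^2)^{-1}=\int_0^\infty e^{-\lambda^2t}e^{-t|\xi|^2}\,\d t$.
Since $f$ grows at most linearly, this gives the classical resolvent
formula $u=\int_0^\infty e^{-\lambda^2t}P_tf\,\d t$. By \eqref{cost}, it
represents $u$ with cost at most
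\[
A\int_0^\infty e^{-\lambda^2t}\big(1+\kappa\sqrt t\,\big)\,\d t
=\Big(\lambda^{-2}+\frac{\kappa\sqrt\pi}2\,\lambda^{-3}\Big)A.\qedhere
\]
\end{proof}

\subsection{The heat equation}

As in \cite{EW22}, the solution of $u_t-\Delta u=f$ with $u(0,\cdot)=u_0$
is the one given by Duhamel's formula, $u=u_{hom}+u_{inhom}$ with
\[
u_{hom}(t,\cdot)=P_tu_0,\qquad
u_{inhom}(t,\cdot)=\int_0^tP_{t-s}f(s,\cdot)\,\d s .
\]

\begin{lemma}\label{lem heat}
Let $u_0\in\B(\R^d)$ and $f\in\B([0,\infty)\times\R^d)$. As a function of
$(\sqrt t,x)$, $u_{hom}$ has Barron norm at most $\sqrt3\,\|u_0\|_\B$. For
each $t>0$,
\[
\|u_{hom}(t,\cdot)\|_\B\leq\big(1+\kappa\sqrt t\,\big)\|u_0\|_\B,\qquad
\|u_{inhom}(t,\cdot)\|_\B\leq
\Big(t+\frac{2\kappa}3\,t^{3/2}+\frac{t^2}2\Big)\|f\|_\B .
\]
\end{lemma}

\begin{proof}
For the first bound, apply \eqref{shift} to $u_0$, read $w\cdot Z$ as the
weight of the variable $\tau$, and use the second part of \eqref{moments}.
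The second bound is \eqref{cost}. For the third, let
$f(s,x)=\int\sigma(w_0s+w\cdot x+b)\,\d\mu$ have cost $A$. Then
\[
u_{inhom}(t,x)=\int_0^t\E\int\sigma\Big(w\cdot x+
\big[\sqrt{t-s}\;w\cdot Z+w_0s+b\big]\Big)\,\d\mu\,\d s,
\]
and this representation has cost at most
$A\int_0^t(1+\kappa\sqrt{t-s}+s)\,\d s$.
\end{proof}

\begin{remark}\label{rem heat}
The three ReLU constants given in \cite{EW22} are $2$, $1+\sqrt t$ and
$t+\frac23t^{3/2}+\frac12t^2+\frac25t^{5/2}$. The term of order $t^{5/2}$
is thus unnecessary. The factor $\kappa$ is necessary, by Appendix
\ref{app linear}.
\end{remark}

\subsection{A viscous Hamilton--Jacobi equation}

From now on, $\sigma$ is the ReLU. The Cole--Hopf substitution $v=e^{-u}$
turns
\begin{equation}\label{hj}
u_t-\Delta u+|\nabla u|^2=0,\qquad u(0,\cdot)=u_0
\end{equation}
into the heat equation. For bounded continuous $u_0$, the bounded solution
is therefore given by
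\begin{equation}\label{colehopf}
e^{-u}=\E\,e^{-U},\qquad\text{where } U(\tau,x)=u_0(x+\tau Z).
\end{equation}

\begin{lemma}\label{lem hj}
Let $u_0\in\B(\R^d)$ take values in $[\beta_-,\beta_+]$ and put
$M=\beta_+-\beta_-$. As a function of $(\sqrt t,x)$, the solution of
\eqref{hj} satisfies
\[
\|u\|_{\W^3}\leq2\big(1+e^M\big)\|u_0\|_\B\leq4\,e^M\|u_0\|_\B .
\]
\end{lemma}

\begin{proof}
We may assume that $\beta_-=\inf u_0$ and $\beta_+=\sup u_0$. Both $U$ and
$u$ take values in $[\beta_-,\beta_+]$.

\emph{The network.} Let $\nu=\delta_0+e^s\,\d s$ on $[0,M]$, so that
$\nu([0,y])=e^y$. For $0\leq y\leq M$,
\begin{equation}\label{identities}
\int\sigma(y-s)\,\nu(\d s)=e^y-1,\qquad
\int\sigma\big(e^{-s}-e^{-y}\big)\,\nu(\d s)=y .
\end{equation}
Indeed, both integrals vanish at $y=0$, and their derivatives are
$\nu([0,y])=e^y$ and $e^{-y}\nu([0,y])=1$. Set $H=e^{\beta_--u}-e^{-M}$,
which equals $e^{-M}\,\E[e^{\beta_+-U}-1]$ by \eqref{colehopf}. The first
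identity with $y=\beta_+-U$ and the second with $y=u-\beta_-$ give
\begin{equation}\label{network}
H=e^{-M}\,\E\int\sigma(\beta_+-s-U)\,\nu(\d s),\qquad
u=\beta_-+\int\sigma\big(e^{-s}-e^{-M}-H\big)\,\nu(\d s).
\end{equation}
Together with \eqref{shift} for $U$, these are the three hidden layers.

\emph{Its cost.} Represent $u_0$ as in \eqref{rep} and split $A=A_w+A_b$
into the contributions of $|w|$ and $|b|$. Since $u_0$ is bounded,
$\int\sigma(w\cdot x)\,\d\mu=\lim_{r\to\infty}u_0(rx)/r=0$. Subtracting
this homogeneous part, as in \cite{EW20b}, we get
\[
u_0(x)=\int\big[\sigma(w\cdot x+b)-\sigma(w\cdot x)\big]\,\d\mu .
\]
The bracket lies between $0$ and $b$, so $|\beta_\pm|\leq A_b$ and
$M\leq A_b$. By \eqref{moments}, $\E\|U\|_\B\leq\sqrt3A_w+A_b$. Since
$e^{-M}\nu$ is a probability measure and
$\beta_+-s\in[\beta_-,\beta_+]$, formula \eqref{network} yields
\begin{align*}
\|H\|_{\W^2}&\leq A_b+\E\|U\|_\B\leq2A,\\
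\|u\|_{\W^3}&\leq|\beta_-|+\int\big(e^{-s}-e^{-M}\big)\,\nu(\d s)
+e^M\|H\|_{\W^2}\leq2A+2e^MA.
\end{align*}
In the last step we used that the integral equals $M$, by
\eqref{identities}.
\end{proof}

\begin{remark}
The bound printed in \cite{EW22} is $e^M\|u_0\|_\B$. Formula
\eqref{network} gives exactly this factor if time is frozen and biases are
not charged, since $U$, $H$ and $u$ then cost $A_w$, $A_w$ and $e^MA_w$.
For the full norm in $(\sqrt t,x)$ the printed bound fails, by Lemma
\ref{lem constant}.
\end{remark}

\begin{remark}
In \cite{EW20a}, weights are measured in $\ell^1$. With that convention,
\eqref{moments} holds with inequalities and with $1+2/\sqrt\pi$ in place
of $\sqrt3$. The same proofs then give Lemmas \ref{lem screened} and
\ref{lem heat} with this one replacement, and Lemma \ref{lem hj} with the
bound $4e^M\|u_0\|_\B$.
\end{remark}

\section{Boundary values: the unit ball}\label{sec ball}

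Let $B^d$ be the open unit ball and $\omega$ the uniform probability
measure on $\partial B^d$. By Poisson's formula \cite[Section
2.2.4]{Eva10}, the harmonic function with continuous boundary values $g$
is
\[
u(x)=\int_{\partial B^d}\frac{1-|x|^2}{|x-y|^d}\,g(y)\,\omega(\d y).
\]

\begin{lemma}\label{lem ball}
Let $d\geq2$ and $g(y)=\sigma(y_1)$. Then $u$ is not Lipschitz on $B^d$.
In particular, it lies neither in $\B(B^d)$ nor in any $\W^L(B^d)$.
\end{lemma}

\begin{proof}
We have $u(e_2)=0$ and $g\geq0$, so Fatou's lemma gives
\[
\liminf_{r\uparrow1}\frac{u(re_2)-u(e_2)}{1-r}
\geq2\int_{\partial B^d}\frac{\sigma(y_1)}{|e_2-y|^d}\,\omega(\d y)
=c_d\int_0^\pi\frac{\sin^{d-1}\phi}{\big(2\sin(\phi/2)\big)^d}\,\d\phi
\]
with $c_d>0$. Here we wrote $y=\cos\phi\,e_2+\sin\phi\,\eta$ and
integrated over the unit vectors $\eta\perp e_2$. The last integrand is
asymptotic to $1/\phi$ at $0$, so the integral is infinite.
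\end{proof}

\begin{remark}
By symmetry, $u-g=\psi\big(x_1,|(x_2,\dots,x_d)|\big)$ for a function
$\psi$ of two variables. Whether $\psi$ is Barron was left open in
\cite[Section 3.1]{EW22}. For $g=\sigma(x_1)$ it is not, since $u$ would
then be Lipschitz.
\end{remark}

\appendix
\section{Lower bounds for the constants}

We show that the three constants which we enlarged cannot be kept as
printed in \cite{EW22}. Throughout, $d=1$ and $\sigma$ is the ReLU. The
examples extend to every dimension as functions of $x_1$, since
restriction to the $x_1$-axis does not increase any of the norms.

\subsection{The linear equations}\label{app linear}

For $w\neq0$, the second derivative of $\sigma(wx+b)$ is
$|w|\,\delta_{-b/w}$, and for $w=0$ it vanishes. Integrating against $\mu$
gives the known inequality (compare \cite{EW20b,BF23})
\[
\int_\R(1+|x|)\,|f''|(\d x)\leq\|f\|_\B .
\]
Take the datum $\sigma(x)$, which has norm $1$. The measure
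$(P_t\sigma)''$ is the law of $\sqrt t\,Z$, and in particular it is
positive. Hence
\[
\|P_t\sigma\|_\B\geq1+\kappa\sqrt t,\qquad
\Big\|\int_0^tP_s\sigma\,\d s\Big\|_\B\geq t+\frac{2\kappa}3t^{3/2},\qquad
\Big\|\int_0^\infty e^{-\lambda^2t}P_t\sigma\,\d t\Big\|_\B
\geq\lambda^{-2}+\lambda^{-3}.
\]
So the ReLU constant in Lemma \ref{lem screened} and both occurrences of
$\kappa$ in Lemma \ref{lem heat} are optimal. Since $\kappa>1$, the second
constant quoted in Remark \ref{rem heat} is too small for every $t>0$, and
the third is too small when $t$ is close to $0$.

\subsection{The Hamilton--Jacobi equation}

Here we use a seminorm which does not increase under $\sigma$ and
therefore bounds the norm from below at every depth. For other
depth-independent lower bounds, see \cite{NN26}.

\begin{lemma}\label{lem constant}
Let $g(x)=\sigma(x)-\sigma(x-1)$ and $u_0=\varepsilon g$, so that
$M=\varepsilon$. If $\varepsilon>0$ is small enough, the solution of
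\eqref{hj}, as a function of $(\tau,x)$, satisfies
$\|u\|_{\W^L}>e^M\|u_0\|_\B$ for every $L\geq1$.
\end{lemma}

\begin{proof}
For a function $h(\tau,x)$, write $h_j=h(0,j)$ and
\[
p(h)=h_1-2h_0,\qquad q(h)=3h_1-2h_2,\qquad r(h)=5h_1-2h_0-2h_2 .
\]
Let $N(h)=\max\{|p(h)|,|q(h)|,|r(h)|\}$. We claim that
$N(\sigma(h))\leq N(h)$. Since $\sigma$ is positively homogeneous and
$1$-Lipschitz, it does not increase $|p|$ or $|q|$. Subadditivity of
$\sigma$ gives $r(\sigma(h))\leq\sigma(r(h))$. Finally,
\[
-r(\sigma(h))=2\sigma(h_0)+2\sigma(h_2)-5\sigma(h_1)
\leq\max\{0,-p(h),-q(h),-r(h)\},
\]
as one sees from the four sign patterns of $(h_0,h_2)$, using
$5\sigma(h_1)\geq kh_1$ for $k=0,1,3,5$. This proves the claim.

It follows that $\sigma$ does not increase the seminorm
\[
N^*(h)=\big(N(h)^2+|h(1,0)-h(0,0)|^2\big)^{1/2}
\]
either. For $h=w_0\tau+wx+b$ we have $p=-q=w-b$ and $r=w+b$, so that
\[
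N^*(h)=\big((|w|+|b|)^2+w_0^2\big)^{1/2}\leq|(w_0,w)|+|b|=\|h\|_{\W^0}.
\]
By induction in \eqref{def}, $N^*(h)\leq\|h\|_{\W^L}$ for all $L$.

For the solution, $r(u)=3\varepsilon$ and $u(0,0)=0$, while
$u(1,0)=-\log\E\,e^{-\varepsilon g(Z)}=m\varepsilon+O(\varepsilon^2)$ with
$m=\E\,g(Z)>0$. Therefore
\[
\|u\|_{\W^L}\geq\sqrt{9+m^2}\;\varepsilon-O(\varepsilon^2),
\qquad\text{whereas}\qquad
e^M\|u_0\|_\B\leq3\varepsilon e^\varepsilon=3\varepsilon+O(\varepsilon^2).
\qedhere
\]
\end{proof}

\end{document}
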